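\documentclass[sigconf,nonacm]{acmart}

\usepackage{amsmath,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\CloseSort}{\mbox{\textsc{CloseSort}}\xspace}
\setcopyright{none}

\title[Sum over Triples]{Sum over Triples: A Termwise Proof of Exact Aggregation for Rank-Two Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Finding the most likely ranking from pairwise probabilities is NP-hard.  Liu,
Chen, and Yan showed that one angular sort suffices when the log-odds matrix
has rank two, even if the preferences are cyclic.  Their proof shows that a
generic polygon of largest area with given edges is convex, and reaches the
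remaining cases by a limit.  We replace this argument with an identity.  Up to
a positive factor, the objective is a sum with one term for each triple of
vectors.  A ranking controls only the signs of these terms, and the angular
order makes all of them nonnegative.  The proof takes a few lines and treats
zero, parallel, and antipodal vectors like any others.

With different weights, the same identity gives the exact gap between the best
and second-best rankings, without the minimum-triangle lemma used in the
original proof.
\end{abstract}

\maketitle

\section{Introduction}

Pairwise comparisons often have to be summarized by one ranking, although they
may contradict each other around a cycle.  If item $i$ beats item $j$ with
probability $p_{ij}$, independently across pairs, a natural choice is the
order $\pi$ with the largest likelihood
\begin{equation}
 \LL(\pi)=\prod_{a<b}p_{\pi_a\pi_b}.
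 \label{eq:likelihood}
\end{equation}
This weighted Kemeny problem is NP-hard~\cite{btt}.

Liu, Chen, and Yan~\cite{lcy} solve it when the log-odds have rank two, so that
they can be written as $W_{ij}=\det(h_i,h_j)$ with $h_i\in\R^2$.  Their
algorithm \CloseSort appends $h_0=-\sum_i h_i$ and reads off the items
counterclockwise from $h_0$.  Its correctness rests on a classical fact: of all
closed polygons with given edge vectors, the convex counterclockwise one has
the largest signed area~\cite{fm,bbmp}.

Cycles are what make this nontrivial.  The objective is a sum of terms
$\pm|W_{ij}|$, one per pair.  For transitive preferences, sorting makes every
term nonnegative and there is nothing more to prove.  For cyclic preferences,
no order does so.

We recover the easy argument by passing from pairs to triples.  Three points
taken counterclockwise on a circle always span a triangle of nonnegative signed
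area.  The objective turns out to be a fixed nonnegative combination of such
areas, the points being the directions of $h_0,\ldots,h_n$.  Angular sorting
therefore maximizes every term at once.

The paper makes two contributions.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \textbf{Termwise optimality.}  We prove the main theorem
  of~\cite{lcy} at full strength, using one exchange of summation and one
  trigonometric formula (Theorem~\ref{thm:exact}).
\item \textbf{The gap from the same identity.}  A change of weights proves
  their runner-up and stability theorem as well (Theorem~\ref{thm:gap}).
\end{enumerate}
Both statements and the algorithm are due to Liu et al.  The summation identity
is a small case of formulas of de~Bruijn~\cite{debruijn} and
Okada~\cite{okada}.  What we add is the choice of weights that gives all its
terms one sign.  No proof below relies on a cited result.
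Table~\ref{tab:proofs} sets our argument beside two recent complete proofs.

\begin{table}[t]
\centering
\caption{Ingredients of three proofs that the angular order is optimal.}
\label{tab:proofs}
\small
\begin{tabular}{lccc}
\toprule
Ingredient & Liu et al.~\cite{lcy} & Baker~\cite{baker} & Here\\
\midrule
Improving moves & yes & yes & no\\
Geometry of convex polygons & yes & yes & no\\
Perturbation and limit & yes & yes & no\\
Comparison of tie-breaking rules & yes & yes & no\\
Simple loops, Minkowski sums & no & yes & no\\
Sum over triples & no & no & yes\\
\bottomrule
\end{tabular}
\end{table}

\section{Setup and planar factors}

This section recalls the reductions of~\cite{lcy}.  For $n$ items with
$p_{ij}=1-p_{ji}\in(0,1)$, put
\[
 W_{ij}=\log\frac{p_{ij}}{p_{ji}},\qquad
 J_W(\pi)=\sum_{a<b}W_{\pi_a\pi_b}.
\]
Since $2\log p_{ij}=\log(p_{ij}p_{ji})+W_{ij}$, we have
\begin{equation}
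 \log\LL(\pi)=\tfrac12J_W(\pi)+\text{const},
 \label{eq:reduction}
\end{equation}
so the task is to maximize $J_W$.

\begin{proposition}[Planar factors]\label{prop:factors}
If $W$ is skew-symmetric of rank at most two, then $W_{ij}=\det(h_i,h_j)$ for
some $h_1,\ldots,h_n\in\R^2$.  These can be found and verified in $O(n^2)$
time.
\end{proposition}

\begin{proof}
If $W=0$, take all $h_i=0$.  Otherwise find an entry $W_{pq}\ne0$.  Columns $p$
and $q$ are independent, so each column $j$ is a combination of them.  Reading
the coefficients from rows $p$ and $q$ gives
$W_{ij}=(W_{ip}W_{jq}-W_{iq}W_{jp})/W_{pq}$.  Take
$h_i=(W_{ip},W_{iq}/W_{pq})$, and verify entry by entry.
\end{proof}

\section{Sum over triples: the exactness proof}
\label{sec:exact}

Given the factors, \CloseSort sets $h_0=-\sum_{i=1}^nh_i$, sorts the indices
$0,\ldots,n$ counterclockwise by the direction of $h_i$, and rotates the result
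to the form $(0,\pi^\circ)$.  It outputs $\pi^\circ$.  Ties and zero vectors
are placed arbitrarily.

We need one property of the output.  We can write
$h_i=r_i(\cos\theta_i,\sin\theta_i)$, with $r_i=\norm{h_i}$, so that
\begin{equation}
 \theta_0\le\theta_{\pi^\circ_1}\le\dots\le\theta_{\pi^\circ_n}
 \le\theta_0+2\pi.
 \label{eq:polar}
\end{equation}
A zero vector takes whatever angle its position requires.

Extend $W_{ij}=\det(h_i,h_j)$ to the indices $0,\ldots,n$.  As
$h_0+\dots+h_n=0$, every row and column of the extended matrix sums to zero.
Put
\begin{equation}
 R=\sum_{k=0}^nr_k,\qquad
 T_{ijk}=r_iW_{jk}+r_jW_{ki}+r_kW_{ij}.
 \label{eq:T}
\end{equation}
Exchanging two indices negates $T_{ijk}$.  Hence $T_{ijk}=0$ when an index
repeats, and $|T_{ijk}|$ depends only on the set $\{i,j,k\}$.  For an item
order $\pi$, write $i\prec j$ when $i$ precedes $j$ in the list $(0,\pi)$.

\begin{lemma}[Triple identity]\label{lem:triple}
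For every order $\pi$,
\begin{equation}
 R\,J_W(\pi)=\sum_{i\prec j\prec k}T_{ijk}.
 \label{eq:triple}
\end{equation}
This holds for any real weights $r_0,\ldots,r_n$ in~\eqref{eq:T}.
\end{lemma}

\begin{proof}
The zero row and column sums give $J_W(\pi)=\sum_{i\prec j}W_{ij}$ and
$\sum_kT_{ijk}=RW_{ij}$.  Therefore
\[
 R\,J_W(\pi)=\sum_{i\prec j}\sum_{k}T_{ijk}.
\]
Each triple $a\prec b\prec c$ occurs three times on the right, and contributes
$T_{abc}+T_{acb}+T_{bca}=T_{abc}$.
\end{proof}

\begin{theorem}[Exactness of \CloseSort]\label{thm:exact}
For every skew-symmetric $W$ of rank at most two, the order $\pi^\circ$
maximizes $J_W$, and thus the likelihood~\eqref{eq:likelihood}, over all
orders.  It is computed in $O(n\log n)$ time given the factors, and in
$O(n^2+n\log n)$ time given the matrix.
\end{theorem}

\begin{proof}
If $R=0$, then $W=0$ and all orders tie, so let $R>0$.  By
Lemma~\ref{lem:triple}, every order satisfies
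\begin{equation}
 R\,J_W(\pi)\le\sum_{\{i,j,k\}}|T_{ijk}|,
 \label{eq:bound}
\end{equation}
and the right side does not depend on $\pi$.  Now let $i\prec j\prec k$ in
$(0,\pi^\circ)$, and put $\alpha=\theta_j-\theta_i$ and
$\beta=\theta_k-\theta_j$.  From $W_{ij}=r_ir_j\sin(\theta_j-\theta_i)$ we get
\begin{align}
 T_{ijk}&=r_ir_jr_k\bigl(\sin\alpha+\sin\beta-\sin(\alpha+\beta)\bigr)\notag\\
 &=4r_ir_jr_k\sin\frac\alpha2\,\sin\frac\beta2\,\sin\frac{\alpha+\beta}2\ \ge\ 0,
 \label{eq:sign}
\end{align}
because $\alpha$, $\beta$, and $\alpha+\beta$ lie in $[0,2\pi]$
by~\eqref{eq:polar}.  So $\pi^\circ$ attains~\eqref{eq:bound}.

The algorithm performs one summation and one sort.  Two directions are compared
in constant time by their half-planes and their determinant.
Proposition~\ref{prop:factors} supplies the factors when $W$ is given.
\end{proof}

The bracket in the first line of~\eqref{eq:sign} is twice the signed area of
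the triangle with vertices at angles $\theta_i,\theta_j,\theta_k$ on the unit
circle.

For an example, take $h_1=(-3,-4)$, $h_2=(6,0)$, and $h_3=(0,4)$.  The
preferences form a cycle, with $W_{12}=W_{23}=24$ and $W_{31}=12$.  Here
$h_0=(-3,0)$, $R=18$, and $\pi^\circ=(1,2,3)$.  The sum over pairs,
$24+24-12=36$, has a negative term, but the sum over triples has none:
\begin{align*}
 T_{012}+T_{013}+T_{023}+T_{123}&=144+72+144+288\\
 &=18\cdot36.
\end{align*}

\section{Runner-up gap and stability}
\label{sec:gap}

Theorem~\ref{thm:exact} is now proved, and we turn to the second theorem
of~\cite{lcy}.  Relabel the items so that $\pi^\circ=(1,\ldots,n)$, read
indices modulo $n+1$, and set
\[
 \delta=\min_{0\le t\le n}W_{t,t+1}.
\]
We use the freedom to choose the weights in Lemma~\ref{lem:triple}.  Call
$\rho:\R^2\to[0,\infty)$ \emph{sublinear} if
$\rho(au+bv)\le a\rho(u)+b\rho(v)$ and $\rho(au)=a\rho(u)$ for all $a,b\ge0$.

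\begin{lemma}[Sublinear weights]\label{lem:weights}
Define $R$ and $T$ from the weights $r_i=\rho(h_i)$, with $\rho$ sublinear.
Then every order $\pi$ satisfies
\begin{equation}
 R\bigl(J_W(\pi^\circ)-J_W(\pi)\bigr)
 =\sum_{i\prec j\prec k}\bigl(|T_{ijk}|-T_{ijk}\bigr).
 \label{eq:loss}
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:triple}, it suffices to show $T_{ijk}\ge0$ for
$0\le i<j<k\le n$.  The angles $\theta_j-\theta_i$, $\theta_k-\theta_j$, and
$\theta_i+2\pi-\theta_k$ are nonnegative and add up to a full turn.  So at most
one of $W_{ij},W_{jk},W_{ki}$ is negative.  If none is, we are done.  Otherwise
we may assume $W_{ki}<0$, by cyclic symmetry.  Cramer's rule,
\[
 W_{ik}h_j=W_{jk}h_i+W_{ij}h_k,
\]
then has nonnegative coefficients.  Applying $\rho$ gives
$W_{ik}r_j\le W_{jk}r_i+W_{ij}r_k$, which is $T_{ijk}\ge0$.
\end{proof}

\begin{theorem}[Gap and stability]\label{thm:gap}
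Suppose $\delta>0$.  Then
\[
 \min_{\pi\ne\pi^\circ}\bigl(J_W(\pi^\circ)-J_W(\pi)\bigr)=2\delta,
\]
so the log-likelihood gap is $\delta$.  An adjacent transposition or a one-step
cyclic shift of $\pi^\circ$ attains the minimum.

Let $E$ be skew-symmetric and put $\varepsilon=\sum_{i<j}|E_{ij}|$.  For the
log-odds $W+E$, the order $\pi^\circ$ is within $\varepsilon$ of the largest
log-likelihood, and it is the only optimum if $\varepsilon<\delta$.  No larger
threshold has this property.
\end{theorem}

\begin{proof}
\emph{Lower bound.}
Let $\pi\ne\pi^\circ$.  In the list $(0,\pi)$, some index $i$ is directly
followed by an index $j\ne i+1$.  Choose the sign in $\ell=\pm\det(h_i,\cdot)$
so that $\ell(h_j)\le0$, and use the sublinear weights
$r_k=\max\{\ell(h_k),0\}$.  The values $\ell(h_k)$ sum to zero and
$\ell(h_{i+1})\ne0$, so $R>0$.  Since $\delta>0$, the vectors are nonzero and
have distinct directions.  Those of weight zero are the ones in a closed
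half-plane, so their indices form an arc $a,a+1,\ldots,b$ of the cycle.  This
arc contains $i$ and $j$.

Fix $k$ with $r_k>0$ and rotate $(0,\pi)$ to begin at $k$.  This permutes each
triple cyclically, so it changes no term of~\eqref{eq:loss}.  As $j$ still
directly follows $i$, the arc cannot appear in the order $a,a+1,\ldots,b$.
Hence $t+1$ precedes $t$ for two consecutive members $t,t+1$ of the arc.  The
corresponding triple has
\[
 T_{k,t+1,t}=-r_kW_{t,t+1}\le-r_k\delta,
\]
and contributes at least $2r_k\delta$ to~\eqref{eq:loss}.  Different $k$ give
different triples, since $k$ is the only member with positive weight.  All
other terms are nonnegative, so the sum is at least $2R\delta$.

\smallskip\noindent\emph{Attainment.}
Exchanging items $t$ and $t+1$ lowers $J_W$ by $2W_{t,t+1}$.  By the zero row
sums, moving item $1$ to the end lowers it by $2W_{01}$, and moving item $n$ to
the front lowers it by $2W_{n0}$.  One of these losses is $2\delta$.

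\smallskip\noindent\emph{Residuals.}
This step follows~\cite{lcy}.  Any two values of $J_E$ differ by at most
$2\varepsilon$.  For $\pi\ne\pi^\circ$ we therefore have
\[
 J_{W+E}(\pi)-J_{W+E}(\pi^\circ)\le2(\varepsilon-\delta),
\]
and~\eqref{eq:reduction} gives the regret and uniqueness claims.  For
tightness, take a pair $p<q$ that a runner-up reverses, and let
$E_{qp}=-E_{pq}=\varepsilon$ be the only nonzero entries.  That order ties with
$\pi^\circ$ when $\varepsilon=\delta$ and beats it when $\varepsilon>\delta$.
\end{proof}

\section{Related work}

\textbf{Rank-two aggregation.}  The closest work is that of Liu et
al.~\cite{lcy}.  For generic vectors, they exchange blocks of an optimal order
to show that its polygon is strictly convex.  They then perturb an arbitrary
instance, pass to a subsequence, and compare the possible tie-breaks.  Their
gap proof also invokes the fact that a smallest triangle on the vertices of a
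convex polygon can be taken on three consecutive vertices.

\textbf{Convex rearrangement.}  The polygon inequality equivalent to
Theorem~\ref{thm:exact} has a long history, for which we follow
Baker~\cite{baker}.  B\"or\"oczky, B\'ar\'any, Makai, and Pach~\cite{bbmp}
prove it with self-intersections allowed and determine the equality case; a
planar antecedent is due to F\'ary and Makai~\cite{fm}.  Charon and
Pierron~\cite{cp} extend it to rectifiable curves, and Bader and
Finkelshtein~\cite{bf} use it for a discrete isoperimetric problem.  Baker's
own proof~\cite[Lemma~3.2]{baker} splits the polygon into simple loops,
convexifies each by reversing pockets, and recombines them by Minkowski
addition.

\textbf{Ordered sums of determinants.}  The quantity $T_{ijk}$ is the
determinant of the lifted vectors $v_i,v_j,v_k$, where $v_i=(h_i,r_i)\in\R^3$.
Lemma~\ref{lem:triple} is thus a special case of
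\[
 \sum_{i<j<k}\det(v_i,v_j,v_k)
 =\Bigl\langle\sum_kv_k,\ \sum_{i<j}v_i\times v_j\Bigr\rangle,
\]
the order-three case of the Pfaffian formulas of de~Bruijn~\cite{debruijn} for
integrals and Okada~\cite{okada} for sums.  Such expressions also arise as
signed volumes of paths~\cite{dr}.  Our step is to lift to the cone
$r=\norm{h}$, where the angular order makes every determinant nonnegative.  We
know of no earlier proof of the rearrangement inequality by this route.

\textbf{Triangle certificates.}  Bounding a ranking objective by a weighted
family of directed triangles is a standard device, used for example by Ailon,
Charikar, and Newman~\cite{acn} to analyze approximation algorithms.  The
relation $RW_{ij}=\sum_kT_{ijk}$ gives an explicit family for which the bound
is attained.

\section{Limitations}

We simplify the proofs of~\cite{lcy} but do not enlarge the class of solvable
instances.  Lemma~\ref{lem:triple} is valid for every skew-symmetric matrix
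with zero row sums, but the signs of its terms are controlled through planar
factors.  The argument therefore gives no exact algorithm for higher rank or
for incomplete comparisons.

\section{Conclusion}

Once the closing vector is added, the rank-two ranking objective is a weighted
sum of signed areas of triangles inscribed in the unit circle.  \CloseSort is
optimal because it orients all of these triangles counterclockwise.  Weights
supported on a half-plane turn the same sum into the exact runner-up gap.

\appendix
\section{Degenerate cases and ties}

The proof of Theorem~\ref{thm:exact} also describes all optimal orders.
By~\eqref{eq:sign}, a term $T_{ijk}$ with Euclidean weights vanishes exactly
when one of its vectors is zero or two of them lie on a common ray.  Equality
in~\eqref{eq:bound} requires only that the remaining terms be positive.  Hence
$\pi$ is optimal if and only if every three nonzero vectors with distinct
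directions occur counterclockwise in $(0,\pi)$.  In particular, when $h_0=0$,
every cyclic shift of an optimal order is optimal.

\begin{thebibliography}{11}

\bibitem{acn}
N.~Ailon, M.~Charikar, and A.~Newman.
Aggregating inconsistent information: Ranking and clustering.
\emph{J. ACM} 55(5), 2008.

\bibitem{bf}
U.~Bader and V.~Finkelshtein.
On the horofunction boundary of discrete Heisenberg group.
\emph{Geom. Dedicata}, 2020.  arXiv:1904.11234.

\bibitem{baker}
D.~C. Baker.
The kernel deficit dominates twice the hull deficit: A sharp strengthening of
Nakano's inequality.  arXiv:2608.25057, 2026.

\bibitem{btt}
J.~Bartholdi III, C.~A. Tovey, and M.~A. Trick.
Voting schemes for which it can be difficult to tell who won the election.
\emph{Soc. Choice Welf.} 6:157--165, 1989.

\bibitem{bbmp}
K.~B\"or\"oczky, I.~B\'ar\'any, E.~Makai Jr., and J.~Pach.
Maximal volume enclosed by plates and proof of the chessboard conjecture.
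\emph{Discrete Math.} 60:101--120, 1986.

\bibitem{debruijn}
N.~G. de~Bruijn.
On some multiple integrals involving determinants.
\emph{J. Indian Math. Soc.} 19:133--151, 1955.

\bibitem{cp}
N.~Charon and T.~Pierron.
On length measures of planar closed curves and the comparison of convex shapes.
arXiv:2010.13964, 2020.

\bibitem{dr}
J.~Diehl and J.~Reizenstein.
Invariants of multidimensional time series based on their iterated-integral
signature.  arXiv:1801.06104, 2018.

\bibitem{fm}
I.~F\'ary and E.~Makai Jr.
Isoperimetry in variable metric.
\emph{Studia Sci. Math. Hungar.} 17:143--158, 1982.

\bibitem{lcy}
K.~Liu, Z.~Chen, and X.~Yan.
Close and sort: Exact maximum-likelihood aggregation of cyclic rank-two
preferences.  arXiv:2611.10538, 2026.  To appear in WSDM~'27.

\bibitem{okada}
S.~Okada.
On the generating functions for certain classes of plane partitions.
\emph{J. Combin. Theory Ser. A} 51:1--23, 1989.

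\end{thebibliography}

\end{document}
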